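\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cM}{\mathcal M}

\title{A One-Step Lyapunov Proof for Online Nonstochastic Control\\ with Adversarial and Static Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, deterministic proof of the main theorem of Liu, Yang and Ying on constrained online nonstochastic control. With retuned learning rates, their algorithm has $O(\sqrt T\log^3T)$ regret, nonpositive cumulative violation of the adversarial constraints, and $O(\log^2T/\sqrt T)$ anytime violation of the static constraint. We add the squared distance to the Slater point to the Lyapunov function, after which a one-step induction replaces the multi-step drift analysis. The anytime bound needs a premise that the original proof uses tacitly: the static constraint must be one fixed function of the controller's weights. We state this premise and show that the bound is false without it.
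\end{abstract}

\section{Introduction}
In online nonstochastic control \cite{ABHKS}, a learner steers a known linear system
\[
x_{t+1}=Ax_t+Bu_t+w_t
\]
while an adversary selects the disturbances $w_t$ and convex costs $c_t(x_t,u_t)$. Liu, Yang and Ying \cite{LYY} added adversarial constraints $d_t(x_t,u_t)\le0$ and a static constraint $l(x_t,u_t)\le0$. Their main theorem \cite[Theorem 1]{LYY} concerns the controller COCA with the solver COCO-Soft. It asserts $O(\sqrt T\log^3T)$ regret, $O(1)$ cumulative violation of the $d_t$, and $O(1/\log T)$ violation of $l$ at every time, with probability at least $1-1/T$. Its proof uses fourteen lemmas and an intermediate theorem on online optimization with memory.

The central difficulty is to bound the solver's virtual queue $Q_t$. Let $M_t$ be the weights at time $t$ and $M^\circ$ a Slater point. The bound on the drift of $Q_t^2/2$ contains the term
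\[
\alpha\|M^\circ-M_t\|^2-\alpha\|M^\circ-M_{t+1}\|^2,
\]
which can outweigh the negative drift in a single round. The analyses in \cite{LYY,NY,YNW} average it out over windows of about $\sqrt T$ rounds. We instead move it into the Lyapunov function,
\[
\Phi_t=\tfrac12Q_t^2+\alpha\|M^\circ-M_t\|^2 .
\]
When the queue is long, $\Phi_t$ does not increase. When it is short, $\Phi_t$ is small because the weights are bounded. This already bounds the queue. The contributions are as follows (see Table~\ref{tab}).
\begin{itemize}
\item We prove the theorem, for the same update rule, from four elementary lemmas. The proof uses no windows, no probability and no result of \cite{LYY}. One convolution estimate accounts for all errors between the control problem and the optimization problem.
\item We correct one point in the statement. In \cite{LYY} the static constraint is treated as a fixed function of the weights, although in general it changes with the recent disturbances. Under that premise we prove all three bounds. Without it we still prove the first two, and the third on average over time. The anytime version is then false (Proposition~\ref{prop}).
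\item The same lemmas give the hard-violation rates of \cite[Theorems 2 and 3]{LYY}. With an adaptive learning rate, the latter needs no strong convexity.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
COCO-Soft & Regret & Soft violation & Static violation & Holds\\ \hline
Stated in \cite{LYY} & $O(\sqrt T\log^3T)$ & $O(1)$ & $O(1/\log T)$ & w.p.\ $1-1/T$\\ \hline
Theorem~\ref{thm:soft}(ii) & $O(\sqrt T\log^3T)$ & $\le0$ & $O(\log^2T/\sqrt T)$ & always\\ \hline
\end{tabular}
\caption{The guarantees when the static constraint is a fixed function of the weights.}\label{tab}
\end{table}

\subsection{Related work}
{\bf Online Control:} Disturbance-action policies, their truncation, and their use to imitate a linear controller come from Agarwal et al.\ \cite{ABHKS}. Our Lemma~\ref{lem:approx} condenses their estimates. Li, Das and Li \cite{LDL} and Jiang, Hutchinson and Alizadeh \cite{JHA} impose static constraints for all admissible disturbances, and we borrow this formulation in Assumption~\ref{as:static}.

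{\bf Virtual Queues under Slater's Condition:} The closest earlier proof is that of Neely and Yu \cite{NY}, whose algorithm underlies COCO-Soft. Our Lemma~\ref{lem:key} is their Lemma 4 with a penalty term added. Their queue bound is also deterministic, but it combines a window sum, a bound on queue increments and an argument by contradiction. The stochastic version \cite{YNW} is the one used in \cite{LYY}, and window arguments remain in use \cite{SiSalem}. Splitting into large and small multipliers is a device of Nedi\'c and Ozdaglar \cite{NO} for dual subgradient methods. Valls et al.\ \cite{VILT} prove a related bound for a proximal method with additively perturbed constraints. Primal-dual energies are also classical. Our simplification is to apply the split to the energy centered at the Slater point. Tightening constraints to remove violation appears in \cite{MJY,KL}, and Lemma~\ref{lem:step}(b) is the classical exact-penalty argument \cite{Bertsekas}.

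{\bf Exponential Potentials:} Sinha and Vaze \cite{SV} give a short proof of $\tilde O(\sqrt T)$ regret and hard violation without Slater's condition. Their method has been extended to stochastic constraints \cite{YLL} and, through a reduction to delayed feedback, to problems with memory \cite{AIEC}. These papers analyze other algorithms, and our proof of Theorem~\ref{thm:soft} does not use them. The adaptive rate in Theorem~\ref{thm:hard}(ii) is an application of the idea of \cite{SV}.

\section{The Constrained Control Problem}
Let $\|w_t\|\le W$, $x_1=w_0$, and $w_t=0$ for $t<0$. Write $z_t=(x_t,u_t)$. At time $t\in[T]$ the learner observes $x_t$, from which it recovers $w_{t-1}$. It then chooses $u_t$, and afterwards sees $c_t$ and $d_t$.

Fix $\kappa\ge1$ and $\rho\in(0,1)$, and let $r=1-\rho$. The only properties of a $(\kappa,\rho)$-strongly stable gain $K$ that we use are
\[
\|K\|\le\kappa,\qquad \|(A-BK)^j\|\le\kappa^2r^j\quad(j\ge0).
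\]
The learner is given one such gain $K$, which need not satisfy the constraints.

{\noindent\bf Regret and Constraint Violation:} The benchmark $K^*$ is any $(\kappa,\rho)$-strongly stable gain whose trajectory $z_t^*=(x_t^*,-K^*x_t^*)$ has $d_t(z_t^*)\le0$ and $l(z_t^*)\le0$ for all $t\in[T]$. It may be the best such gain in hindsight. Define
\begin{align*}
\mathcal R(T)&=\sum_{t=1}^T\big(c_t(z_t)-c_t(z_t^*)\big), & \mathcal V_l(t)&=l(z_t),\\
\mathcal V_d^{soft}(T)&=\sum_{t=1}^Td_t(z_t), & \mathcal V_d^{hard}(T)&=\sum_{t=1}^Td_t^+(z_t).
\end{align*}

\subsection{Preliminaries on Disturbance-Action Policies}
Let $H=\lceil3\log T/\rho\rceil$, fix $a\ge2\kappa^3/r$, and put
\[
\cM=\big\{M=(M^{[1]},\dots,M^{[H]}):\|M^{[i]}\|_{\rm op}\le ar^i\big\},\qquad v_t(M)=\sum_{i=1}^HM^{[i]}w_{t-i}.
\]
We give $\cM$ the Frobenius norm. The policy with weights $M_t\in\cM$ plays $u_t=-Kx_t+v_t(M_t)$. The bound $W$, the stability of $K^*$ and a sufficiently large $a$ are standard conventions, which \cite[Appendices B and G]{LYY} also relies on. The two assumptions of \cite[Theorem 1]{LYY} are the following.

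\begin{assumption}\label{as:reg}
The functions $c_t,d_t,l$ are convex and differentiable. On each bounded set, their values and gradients are bounded uniformly in $t$.
\end{assumption}
\begin{assumption}\label{as:slater}
There are $\delta>0$ and $M^\circ\in\cM$ such that the trajectory $z_t^\circ$ with constant weights $M^\circ$ has $d_t(z_t^\circ)\le-\delta$ and $l(z_t^\circ)\le-\delta$ for all $t\in[T]$.
\end{assumption}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on the system, on $\kappa,\rho,a,W,\delta$, and on the bounds in Assumption~\ref{as:reg}. The value of $C$ may change from line to line, and $T$ is large in terms of the same quantities.

With $\tilde A=A-BK$, define the truncated pair $\tilde z_t(M)=(\tilde x_t(M),\tilde u_t(M))$ by
\[
\tilde x_t(M)=\sum_{j=1}^H\tilde A^{j-1}\big(w_{t-j}+Bv_{t-j}(M)\big),\qquad \tilde u_t(M)=-K\tilde x_t(M)+v_t(M).
\]
At the end of round $t$ the learner knows the functions
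\[
f_t=c_t\circ\tilde z_t,\qquad g_t=d_t\circ\tilde z_t,\qquad \tilde l_t=l\circ\tilde z_t .
\]
Since $\sum_i r^i<\infty$, the set $\cM$ has diameter $D\le C$. On $\cM$, the linear map $v_t$ is bounded by $aW/\rho$ and is $W\sqrt H$-Lipschitz. So $\tilde z_t$ is affine, bounded by $C$ on $\cM$, and $C\sqrt H$-Lipschitz. It follows that, on $\cM$,
\begin{equation}\label{eq:reg}
f_t,\ g_t,\ \tilde l_t\ \text{ are convex, bounded by $C$, and have gradients of norm at most } L,
\end{equation}
where $L=C\sqrt H=\Theta(\sqrt{\log T})$.

The function $\tilde l_t$ depends on $t$ through the disturbances. In \cite{LYY} it is written $\tilde l$ and analyzed as a single function. For the anytime bound we state that premise in a more general form.

\begin{assumption}[Fixed static constraint]\label{as:static}
The actual disturbance sequence lies in a family $\mathcal W$ of $W$-bounded sequences. The inequalities required of $l(z_t^*)$, and of $l(z_t^\circ)$ if Assumption~\ref{as:slater} is in force, hold under every sequence in $\mathcal W$. The solver is given
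\[
h(M)=\sup_{w\in\mathcal W}\ \max_{t\in[T]}\ \tilde l_t(M;w).
\]
\end{assumption}
By \eqref{eq:reg}, $h$ is convex and $L$-Lipschitz on $\cM$. If all $\tilde l_t$ equal one function $\tilde l$, as in the analysis of \cite{LYY}, Assumption~\ref{as:static} holds automatically with $\mathcal W=\{w\}$ and $h=\tilde l$. Taking all $W$-bounded sequences gives the robust setting of \cite{LDL,JHA}.

\section{The Control Algorithm and Its Guarantees}
COCA starts from $M_1\in\cM$ and $Q_1=0$. In round $t$ it plays $u_t=-Kx_t+v_t(M_t)$ and then updates
\begin{align}
M_{t+1}&=\argmin_{M\in\cM}\ F_t(M)+\alpha\|M-M_t\|^2,\label{eq:M}\\
Q_{t+1}&=[Q_t+q_t]^+,\qquad q_t=g_t(M_t)+\langle\nabla g_t(M_t),\Delta_t\rangle+\epsilon .\label{eq:Q}
\end{align}
Here $\Delta_t=M_{t+1}-M_t$ and
\[
F_t(M)=\langle V_t\nabla f_t(M_t)+Q_t\nabla g_t(M_t),\,M-M_t\rangle+P_t(M),\qquad P_t=\gamma g_t^++\eta h_t^+ ,
\]
where $h_t$ is the function representing the static constraint. All three solvers of \cite{LYY} have this form. We always take $\alpha=T$, $\epsilon=\log^3T/\sqrt T$, $0<V_t\le\sqrt T$ and $\gamma,\eta\ge0$.

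\subsection{Soft Violation with COCO-Soft}
COCO-Soft is the case in which $\gamma=0$ and $V_t$ is constant.

\begin{theorem}\label{thm:soft}
Let Assumptions~\ref{as:reg} and~\ref{as:slater} hold, and take $V_t=\sqrt T$, $\gamma=0$, $\eta=\sqrt T\log T$. For large $T$, the following hold on every realization.
\begin{itemize}
\item[(i)] If $h_t=\tilde l_t$, then
\[
\mathcal R(T)\le C\sqrt T\log^3T,\qquad \mathcal V_d^{soft}(T)\le0,\qquad \frac1T\sum_{t=1}^T[\mathcal V_l(t)]^+\le\frac C{\log T}.
\]
\item[(ii)] If Assumption~\ref{as:static} holds, $h_t=h$ and $h(M_1)\le0$, then the same bounds hold, and
\[
\mathcal V_l(t)\le C\log^2T/\sqrt T\qquad\text{for all }t\in[T].
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) implies all three bounds of \cite[Theorem 1]{LYY}. A feasible start is also used in the proof of Lemma 9 there, and any minimizer of $h$ is one by \eqref{eq:points} below. The original statement does not fix the learning rates, and ours differ from those in its appendix. The queue bound obtained there has order at least $\sqrt T\log^4T$, which $T\epsilon$ does not absorb.
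\end{remark}

The time average in part (i) cannot be replaced by a maximum. This is so for every deterministic controller, and hence for COCA with any learning rates. The example is in Appendix~\ref{app:example}.

\begin{proposition}\label{prop}
For each $T$ there is a family of instances, satisfying Assumptions~\ref{as:reg} and~\ref{as:slater} with absolute constants, such that every deterministic causal controller has $\max_t\mathcal V_l(t)>1/4$ or $\mathcal R(T)\ge T/4-3$ on one of them.
\end{proposition}

\subsection{Hard Violation with COCO-Hard and COCO-Best2Worlds}
COCO-Best2Worlds has $\gamma>0$. COCO-Hard has $\gamma>0$ and replaces \eqref{eq:Q} by $Q_t\equiv0$. The next result is a by-product of the lemmas below and is proved in Appendix~\ref{app:hard}. Put $p_t=g_t^+(M_{t+1})$.

\begin{theorem}\label{thm:hard}
Let Assumptions~\ref{as:reg} and~\ref{as:static} hold, let $T$ be large, and let $h_1(M_1)\le0$.
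\begin{itemize}
\item[(i)] Run COCO-Hard with $V_t=T^{1/3}$, $\gamma=T^{2/3}$, $\eta=T^2$ and the shifted constraint $h_t=h-2/T$. Then $\mathcal R(T)$ and $\mathcal V_d^{hard}(T)$ are at most $CT^{2/3}\log T$, and $\mathcal V_l(t)\le CT^{-1/3}\log T$ for all $t$.
\item[(ii)] Let Assumption~\ref{as:slater} also hold. Run COCO-Best2Worlds with $\gamma=\sqrt T$, $\eta=\sqrt T\log T$, $h_t=h$ and the adaptive rate
\[
V_t=\sqrt T/\omega_t,\qquad \omega_1=1,\qquad \omega_{t+1}=\omega_t(1+p_t/\Lambda),\qquad \Lambda=\sqrt T\log^2T.
\]
Then all bounds of Theorem~\ref{thm:soft}(ii) hold, and $\mathcal V_d^{hard}(T)\le C\sqrt T\log^3T$.
\end{itemize}
\end{theorem}

\subsection{A Roadmap: From Trajectories to Weights}
Let $\sigma=\max_{t\in[T]}\|\Delta_t\|$. The following lemma, proved in Appendix~\ref{app:approx}, compares true and truncated trajectories.

\begin{lemma}\label{lem:approx}
There is $M^*\in\cM$, not depending on the disturbances, such that for every $W$-bounded disturbance sequence, all weights $M_t\in\cM$, all $t\in[T]$ and $\varphi\in\{c_t,d_t,l\}$,
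\[
|\varphi(z_t)-\varphi(\tilde z_t(M_t))|\le CL\sigma+1/T,\qquad |\varphi(z_t^*)-\varphi(\tilde z_t(M^*))|\le1/T .
\]
\end{lemma}
Apply the lemma to $K^*$ and to the constant weights $M^\circ$, for which $\sigma=0$. When $h_t=h$, apply it to every sequence in $\mathcal W$. In both cases of Theorem~\ref{thm:soft} we get
\begin{equation}\label{eq:points}
g_t(M^\circ),\,h_t(M^\circ)\le-\delta/2,\qquad g_t(M^*),\,h_t(M^*)\le1/T .
\end{equation}
Now apply it to the learner. With $e=CL\sigma+1/T$, where $C\ge1$,
\begin{equation}\label{eq:transfer}
\begin{gathered}
\mathcal R(T)\le\sum_{t=1}^T\big(f_t(M_t)-f_t(M^*)\big)+Te+1,\\
d_t(z_t)\le g_t(M_t)+e,\qquad l(z_t)\le \tilde l_t(M_t)+e .
\end{gathered}
\end{equation}
It remains to analyze the weights, using only \eqref{eq:reg} and \eqref{eq:points}.

\section{Analysis of the Solver via a One-Step Lyapunov Argument}
\subsection{Drift, Queue Length and Step Size}
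The objective in \eqref{eq:M} is $2T$-strongly convex. Its value at any $U\in\cM$ therefore exceeds its minimum by at least $T\|U-M_{t+1}\|^2$:
\begin{equation}\label{eq:three}
F_t(M_{t+1})+T\|\Delta_t\|^2\le F_t(U)+T\|U-M_t\|^2-T\|U-M_{t+1}\|^2 .
\end{equation}
Define $\Phi_t(U)=\frac12Q_t^2+T\|U-M_t\|^2$.

\begin{lemma}\label{lem:key}
For every $U\in\cM$ and $t\in[T]$,
\[
\Phi_{t+1}(U)-\Phi_t(U)+V_t\big(f_t(M_t)-f_t(U)\big)+P_t(M_{t+1})\le Q_t\big(g_t(U)+\epsilon\big)+P_t(U)+C\log T .
\]
\end{lemma}
\begin{proof}
Add $Q_t(g_t(M_t)+\epsilon)$ to both sides of \eqref{eq:three}, and use the convexity of $f_t$ and $g_t$ on the right:
\begin{multline*}
V_t\langle\nabla f_t(M_t),\Delta_t\rangle+T\|\Delta_t\|^2+Q_tq_t+P_t(M_{t+1})\\
\le V_t\big(f_t(U)-f_t(M_t)\big)+Q_t\big(g_t(U)+\epsilon\big)+P_t(U)+T\|U-M_t\|^2-T\|U-M_{t+1}\|^2 .
\end{multline*}
The first two terms on the left sum to at least $-V_t^2L^2/(4T)\ge-L^2/4$. Since $Q_{t+1}^2\le(Q_t+q_t)^2$, we have $Q_tq_t\ge\frac12(Q_{t+1}^2-Q_t^2-q_t^2)$. Finally, $|q_t|\le C+LD+\epsilon$, so both $q_t^2$ and $L^2$ are $O(\log T)$.
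\end{proof}

\begin{lemma}\label{lem:queue}
If \eqref{eq:points} holds, then $Q_t\le C\sqrt T$ for all $t\le T+1$.
\end{lemma}
\begin{proof}
Write $\Phi_t=\Phi_t(M^\circ)$. We have $P_t(M^\circ)=0\le P_t(M_{t+1})$ and $\epsilon\le\delta/4$, and $f_t$ is bounded. So Lemma~\ref{lem:key} gives a constant $b$ with
\[
\Phi_{t+1}-\Phi_t\le b\sqrt T-\delta Q_t/4 .
\]
If $Q_t\ge4b\sqrt T/\delta$, then $\Phi_{t+1}\le\Phi_t$. Otherwise
\[
\Phi_{t+1}\le\Phi_t+b\sqrt T\le(8b^2/\delta^2+D^2+b)\,T .
\]
Since $\Phi_1\le D^2T$, the last bound holds for every $\Phi_t$ by induction. Now use $Q_t^2\le2\Phi_t$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $G_t=(V_t+Q_t+\gamma)L$.
\begin{itemize}
\item[(a)] $\|\Delta_t\|\le(G_t+\eta L)/(2T)$.
\item[(b)] Suppose $h_t(M_t)\le0$, and $h_t(U)\le-\xi$ for some $U\in\cM$ and some $\xi$ with $\eta\xi>DG_t$. Then $h_t(M_{t+1})\le0$ and $\|\Delta_t\|\le G_t/(2T)$.
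\end{itemize}
\end{lemma}
\begin{proof}
Taking $U=M_t$ in \eqref{eq:three} gives $2T\|\Delta_t\|^2\le F_t(M_t)-F_t(M_{t+1})$. The function $F_t-\eta h_t^+$ is $G_t$-Lipschitz and $h_t^+$ is $L$-Lipschitz. This proves (a), and shows that the first claim of (b) implies the second.

For the first claim, suppose $y=h_t(M_{t+1})>0$. Let $Y$ be the projection of $M_{t+1}$ onto the closed convex set $\mathcal K=\{M\in\cM:h_t(M)\le0\}$. Moving a fraction $y/(y+\xi)$ of the way from $M_{t+1}$ to $U$ gives a point of $\mathcal K$, so $\|Y-M_{t+1}\|\le Dy/\xi$. Hence
\[
F_t(Y)-F_t(M_{t+1})\le G_tDy/\xi-\eta y<0 .
\]
Also $\|Y-M_t\|\le\|\Delta_t\|$, because $M_t\in\mathcal K$. This contradicts the minimality of $M_{t+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}
Lemma~\ref{lem:queue} gives $G_t\le CL\sqrt T$. By Lemma~\ref{lem:step}(a), $\sigma\le CL\log T/\sqrt T$, and so
\begin{equation}\label{eq:e}
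L\sigma\le e\le C\log^2T/\sqrt T .
\end{equation}

{\noindent\bf Soft violation:} By \eqref{eq:transfer} and \eqref{eq:Q}, $d_t(z_t)\le q_t+2e-\epsilon\le Q_{t+1}-Q_t+2e-\epsilon$. Summing,
\[
\mathcal V_d^{soft}(T)\le Q_{T+1}+2Te-T\epsilon\le C\sqrt T\log^2T-\sqrt T\log^3T\le0 .
\]

{\noindent\bf Regret:} Let $\bar M=(1-\lambda)M^*+\lambda M^\circ$ with $\lambda=4\epsilon/\delta\le1$. By convexity, \eqref{eq:reg} and \eqref{eq:points},
\begin{equation}\label{eq:bar}
g_t(\bar M),\,h_t(\bar M)\le1/T-2\epsilon\le-\epsilon,\qquad f_t(\bar M)\le f_t(M^*)+C\epsilon .
\end{equation}
At $U=\bar M$, the right side of Lemma~\ref{lem:key} is thus at most $C\log T$. Put $S=\sum_{t}(f_t(M_t)-f_t(\bar M))$ and sum over $t$. Since $\Phi_1(\bar M)\le D^2T$,
\begin{equation}\label{eq:sum}
\sqrt T\,S+\eta\sum_{t=1}^Th_t^+(M_{t+1})\le CT\log T .
\end{equation}
So $S\le C\sqrt T\log T$, and \eqref{eq:transfer}--\eqref{eq:bar} give
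\[
\mathcal R(T)\le S+CT\epsilon+Te+1\le C\sqrt T\log^3T .
\]

{\noindent\bf Static violation:} As $S\ge-CT$, inequality \eqref{eq:sum} also gives $\sum_th_t^+(M_{t+1})\le CT/\log T$. Since $\tilde l_t\le h_t$, we have $l^+(z_t)\le h_t^+(M_{t+1})+2e$, and the bound on the time average follows.

In case (ii), apply Lemma~\ref{lem:step}(b) with $U=M^\circ$ and $\xi=\delta/2$. Its condition holds because $DG_t=O(\sqrt{T\log T})=o(\eta)$. By induction $h(M_t)\le0$ for all $t$, so $\mathcal V_l(t)\le e\le C\log^2T/\sqrt T$. \qed

\section{Conclusions}
The guarantees of COCO-Soft come from one drift inequality evaluated at two points. At the Slater point it bounds the queue, and with it the step size, the memory error and the soft violation. At a slightly tightened benchmark it bounds the regret. The anytime guarantee follows from the exactness of the penalty, provided the static constraint is a fixed function of the weights.

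\begin{thebibliography}{99}\small
\bibitem{AIEC} M.~Abdullah, G.~Iosifidis, S.~E.~Elayoubi, and T.~Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.
\bibitem{ABHKS} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
\bibitem{Bertsekas} D.~P.~Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. \emph{Mathematical Programming}, 1975.
\bibitem{JHA} N.~Jiang, S.~Hutchinson, and M.~Alizadeh. Online nonstochastic control with convex safety constraints. arXiv:2501.18039, 2025.
\bibitem{KL} Y.~Kim and D.~Lee. Online convex optimization with stochastic constraints: Zero constraint violation and bandit feedback. arXiv:2301.11267, 2023.
\bibitem{LDL} Y.~Li, S.~Das, and N.~Li. Online optimal control with affine constraints. \emph{AAAI}, 2021.
\bibitem{LYY} X.~Liu, Z.~Yang, and L.~Ying. Online nonstochastic control with adversarial and static constraints. \emph{ICML}, PMLR 202:22277--22288, 2023. Our numbering and comments refer to arXiv:2302.02426, February 2023.
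\bibitem{MJY} M.~Mahdavi, R.~Jin, and T.~Yang. Trading regret for efficiency: Online convex optimization with long term constraints. \emph{JMLR}, 2012.
\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. \emph{SIAM Journal on Optimization}, 2009.
\bibitem{NY} M.~J.~Neely and H.~Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.
\bibitem{SiSalem} T.~Si Salem. Bandits in flux: Adversarial constraints in dynamic environments. arXiv:2601.19867, 2026.
\bibitem{SV} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
\bibitem{VILT} V.~Valls, G.~Iosifidis, D.~J.~Leith, and L.~Tassiulas. Online convex optimization with perturbed constraints. arXiv:1906.00049, 2019.
\bibitem{YNW} H.~Yu, M.~J.~Neely, and X.~Wei. Online convex optimization with stochastic constraints. \emph{NeurIPS}, 2017.
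\bibitem{YLL} K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\end{thebibliography}

\appendix
\section{Approximation Errors: Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Consider any controls $u_t=-Kx_t+\nu_t$ with $\|\nu_t\|\le aW/\rho$, and set $\nu_t=0$ for $t\le0$. Unrolling the dynamics gives
\[
x_t=\sum_{j\ge1}\tilde A^{j-1}(w_{t-j}+B\nu_{t-j}).
\]
So $z_t$ and all $\tilde z_t(M)$, $M\in\cM$, lie in a ball of radius $C$, on which $\varphi$ is $C$-Lipschitz. Subtracting the definition of $\tilde z_t(M)$ term by term,
\begin{equation}\label{eq:conv}
|\varphi(z_t)-\varphi(\tilde z_t(M))|\le C\sum_{j=0}^Hr^j\|\nu_{t-j}-v_{t-j}(M)\|+Cr^H .
\end{equation}

For weights $M_t$, take $\nu_s=v_s(M_s)$ and $M=M_t$. The $j$th norm in \eqref{eq:conv} is at most $W\sqrt H\,j\sigma$, and it vanishes if $j\ge t$. Since $\sum_jjr^j\le C$ and $r^H\le T^{-3}$, the first claim follows.

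For the benchmark, $x_s^*=\sum_{i\ge1}(A-BK^*)^{i-1}w_{s-i}$, and hence
\[
\nu_s=(K-K^*)x_s^*=\sum_{i\ge1}N_iw_{s-i},\qquad N_i=(K-K^*)(A-BK^*)^{i-1}.
\]
Here $\|N_i\|_{\rm op}\le2\kappa^3r^{i-1}\le ar^i$. Thus $M^*=(N_1,\dots,N_H)$ lies in $\cM$, $\|\nu_s\|\le aW/\rho$, and $\|\nu_s-v_s(M^*)\|\le Cr^H$. The second claim follows from \eqref{eq:conv}. \qed

\section{The Static Constraint: Proof of Proposition~\ref{prop}}\label{app:example}
Take the scalar system $x_{t+1}=u_t+w_t$ with $|w_t|\le1$, $K=0$, $\kappa=1$, $\rho=1/3$ and
\[
c_t(x,u)=-x,\qquad d_t\equiv-1,\qquad l(x,u)=x-3/2 .
\]
For every disturbance sequence, the zero gain is feasible and Assumption~\ref{as:slater} holds with $M^\circ=0$ and $\delta=1/2$.

Suppose a controller keeps $l\le1/4$ on all these instances, and run it on $w_t=1/2$, $t\ge0$. For $t<T$ it must choose $u_t\le3/4$, because it makes the same choice on the instance in which $w_t$ is changed to $1$. So $x_t\le5/4$ for all $t\in[T]$. On the constant sequence the strongly stable gain $K^*=-2/3$ is feasible, with $x_t^*=\frac32(1-(2/3)^t)$. Therefore $\mathcal R(T)\ge\sum_t(x_t^*-5/4)\ge T/4-3$. \qed

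\section{Hard Violation: Proof of Theorem~\ref{thm:hard}}\label{app:hard}
In both parts, \eqref{eq:transfer} and $L\sigma\le e$ give
\begin{equation}\label{eq:hard}
\mathcal V_d^{hard}(T)\le\sum_{t=1}^Tp_t+2Te .
\end{equation}

{\noindent\bf COCO-Hard:} Lemmas~\ref{lem:approx}, \ref{lem:key} and~\ref{lem:step} do not use Assumption~\ref{as:slater}, and their proofs remain valid when $Q_t\equiv0$. Lemma~\ref{lem:approx} gives $g_t(M^*)\le1/T$ and $h_t(M^*)=h(M^*)-2/T\le-1/T$.

Since $DG_t=O(LT^{2/3})=o(\eta/T)$, Lemma~\ref{lem:step}(b) applies inductively with $U=M^*$ and $\xi=1/T$. It gives $h(M_t)\le2/T$ and $\sigma\le CLT^{-1/3}$. Hence $e\le CT^{-1/3}\log T$ and $\mathcal V_l(t)\le2/T+e$.

Next, sum Lemma~\ref{lem:key} at $U=M^*$, where $P_t(M^*)\le\gamma/T\le1$:
\[
T^{1/3}\sum_{t=1}^T\big(f_t(M_t)-f_t(M^*)\big)+T^{2/3}\sum_{t=1}^Tp_t\le CT\log T .
\]
The first sum is therefore at most $CT^{2/3}\log T$. It is also at least $-CT$, so $\sum_tp_t\le CT^{2/3}$. Conclude by \eqref{eq:transfer} and \eqref{eq:hard}.

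\medskip
{\noindent\bf COCO-Best2Worlds:} Lemma~\ref{lem:queue} again gives $G_t\le CL\sqrt T$. The proofs of \eqref{eq:e}, of the soft violation bound and of the anytime bound are unchanged.

Write $\Phi_t=\Phi_t(\bar M)$, so that $0\le\Phi_t\le CT$ by Lemma~\ref{lem:queue}. Multiply Lemma~\ref{lem:key} at $U=\bar M$ by $\omega_t/\sqrt T$, and use \eqref{eq:bar} and $\omega_tp_t=\Lambda(\omega_{t+1}-\omega_t)$:
\[
f_t(M_t)-f_t(\bar M)+\Lambda(\omega_{t+1}-\omega_t)\le\frac{\omega_t}{\sqrt T}\big(\Phi_t-\Phi_{t+1}+C\log T\big).
\]
Since $\omega_t$ is nondecreasing, summation by parts gives $\sum_t\omega_t(\Phi_t-\Phi_{t+1})\le\omega_{T+1}\max_t\Phi_t$. Hence
\[
S+\Lambda(\omega_{T+1}-1)\le C\omega_{T+1}\sqrt T\log T\le\tfrac12\Lambda\omega_{T+1},
\]
that is, $S+\frac12\Lambda\omega_{T+1}\le\Lambda$. So $S\le\Lambda$, which gives the regret bound as before. Also $S\ge-CT$, so $\omega_{T+1}\le2+CT/\Lambda\le T$. As $p_t\le\Lambda$ and $s\le2\log(1+s)$ on $[0,1]$,
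\[
\sum_{t=1}^Tp_t\le2\Lambda\log\omega_{T+1}\le2\sqrt T\log^3T .
\]
Now \eqref{eq:hard} completes the proof. \qed

\end{document}
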